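# On the exact width of uniform analyticity of the implicitly defined function in semi-parametric transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the proportional odds model, the baseline function that maximizes the likelihood for a given regression parameter is known only as the solution of an operator equation. Hirose (*Bernoulli* **22** (2016) 589–614) obtained two derivatives in that parameter under a contraction condition. We determine how far this can be improved in transformation models with a regular log-concave error density, for bounded covariates and a follow-up period with positive mass at its end. The model determines an explicit number $\omega\in[0,\pi]$. If $\omega>0$, the $k$th derivative of the logarithm of the solution, in a normalized direction, is at most $4\,k!\,\omega^{-k}$. This holds for every such distribution of the data and needs no contraction condition. No larger number can replace $\omega$, whatever constant replaces $4$. We have $\omega=\pi$ exactly for the frailty models in which the frailty and its size-biased version are generalized gamma convolutions. For these models, which include proportional odds, we also find the best constants in the derivative bounds and in the error of numerical differentiation of the profile likelihood.

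## 1. Introduction

Consider the semi-parametric transformation model
$$
P(T>t\mid Z)=\exp\{-G(e^{\beta'Z}A(t))\},
$$
where $G$ is known, $\beta\in\mathbb R^d$, and $A$ is an unknown nondecreasing function with $A(0)=0$. We observe $(U,\delta,Z)$, where $U$ is the minimum of $T$ and a censoring time and $\delta$ indicates a failure.

For a distribution $F$ of the observation, put $N(dt)=F(U\in dt,\delta=1)$. The log-likelihood is
$$
\ell_F(\beta,A)=E_F\Big[\delta\log\Big\{\frac{dA}{dN}(U)\,e^{\beta'Z}G'(e^{\beta'Z}A(U))\Big\}-G(e^{\beta'Z}A(U))\Big].
$$
For an empirical $F$, this is the usual nonparametric log-likelihood per observation, up to an additive constant. Let $\varphi_0=G'$ and $\varphi_1=G'-G''/G'$. The maximizer $A_{\beta,F}$ for given $\beta$ solves
$$
A=\Psi_{\beta,F}(A),\qquad \Psi_{\beta,F}(A)(t)=\int_{(0,t]}\frac{N(ds)}{R(s)},\tag{1.1}
$$
where $R(s)=E_F[1_{\{U\ge s\}}e^{\beta'Z}\varphi_\delta(e^{\beta'Z}A(U))]$. The profile log-likelihood is $pl_F(\beta)=\ell_F(\beta,A_{\beta,F})$.

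Murphy, Rossini and van der Vaart [13] developed the asymptotic theory for the proportional odds model. Since the maximizer is not explicit, they estimated the information by numerical differentiation. Kosorok, Lee and Fine [12] and Zeng and Lin [18] treated general transformations. Murphy and van der Vaart [14, 15] and Cheng and Kosorok [5] gave stochastic second-order expansions of the profile likelihood near the true value.

Hirose [8] studied the implicit function itself. For the proportional odds model he proved that it is twice differentiable in $\beta$ near the true value, under a condition intended to make $\Psi$ a contraction. He left the relaxation of that condition for future work.

For a single sample and analytic $G$, the ordinary implicit function theorem gives derivatives of all orders. It does not say how large they can be as the sample varies and the number of unknowns in (1.1) grows. We answer this question under conditions (A1) and (A2) of Section 3. The answer is the height $\omega$, capped at $\pi$, up to which the hazard and the negative score of the error distribution keep a positive imaginary part. Theorem 3.1 gives analyticity in a strip of half-width $\omega$, uniformly in $F$. Theorem 3.2 shows that no wider strip admits uniform bounds.

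Three of our tools come from other subjects. Stieltjes representations of implicitly defined quantities appear in the theory of composite media (Bergman [2], Golden and Papanicolaou [6]). Iteration of a holomorphic self-map is used in random matrix theory (Helton, Rashid Far and Speicher [7]). Our lower bound adapts an argument for holomorphic semigroups due to Berkson and Porta [3].

Section 2 gives examples, and Section 3 contains the main results. Sections 4 and 5 return to the examples. Section 6 applies the results to the profile likelihood. Existence and uniqueness for general $F$ are proved in the Appendix.

## 2. Examples

### 2.1. Example 1 (proportional odds model)

Let $G(x)=\log(1+x)$, so that $\varphi_\delta(x)=(1+\delta)/(1+x)$. Then (1.1) is the equation of Kosorok [11], Section 15.3, and of Example 1 in [8]. Theorem 4.1 of [8] assumes
$$
E_F\Big\{\frac{\delta}{1+\delta}W^2(s)\Big\}>\operatorname{Var}_FW(s),\qquad W(s)=\frac{(1+\delta)e^{\beta'Z}1_{\{U\ge s\}}}{1+e^{\beta'Z}A(U)},
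$$
and its proof uses this for each $s$. The condition is restrictive. Suppose that follow-up ends at $\tau$, that $0<F(U=\tau)<1$, and that no failure occurs exactly at $\tau$. As $s\uparrow\tau$, the left side tends to zero and the right side has a positive limit.

### 2.2. Example 2 (frailty models)

Let $e^{-G(x)}=Ee^{-x\xi}$ for a positive random variable $\xi$. An exponential $\xi$ gives Example 1, and a constant $\xi$ gives the Cox model. Other common choices are the gamma, inverse Gaussian and log-normal laws.

### 2.3. Example 3 (convex transformations)

Let $G(x)=x+x^2/4$ or $G(x)=2(e^{x/2}-1)$. Both are entire functions, yet both give a less regular solution than Example 1.

## 3. Main results

Put $\Phi_\delta(x)=e^x\varphi_\delta(e^x)$ and $\Phi_\delta(-\infty)=0$. The error $\log A(T)+\beta'Z$ has survival function $f_0(x)=e^{-G(e^x)}$ and density $f_1=\Phi_0f_0$, and
$$
(\log f_\delta)'=\delta-\Phi_\delta .
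$$
We use two conditions throughout.

**(A1)** $G\in C^3[0,\infty)$, $G(0)=0$ and $G(\infty)=\infty$. The functions $\varphi_0,\varphi_1$ are positive on $[0,\infty)$, and $\Phi_0',\Phi_1'$ are positive on $\mathbb R$.

**(A2)** Under $F$, the support $\mathcal Z$ of $Z$ is bounded and $E_F\delta>0$. For some $\tau$ we have $0<U\le\tau$ and $F(U=\tau)>0$.

Condition (A1) makes $f_1$ a log-concave density, so $\Phi_1(\infty)>1$. Condition (A2) holds for every empirical distribution with at least one failure. We do not assume that $F$ belongs to the model.

*Definition (width of the model).* Let $\theta_\delta$ be the supremum of the numbers $\theta>0$ such that $\Phi_\delta$ extends holomorphically to $|\operatorname{Im}x|<\theta$ with
$$
\operatorname{Im}\Phi_\delta(x)>0\qquad\text{for }0<\operatorname{Im}x<\theta .
$$
Put $\theta_\delta=0$ if there is no such number. The width of the model is
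$$
\omega=\min(\pi,\theta_0,\theta_1).
$$

*Note on directions.* We call $b\in\mathbb R^d$ *normalized* if $0\le b'z\le1$ on $\mathcal Z$. Other directions are handled by rescaling and shifting $b'Z$. A shift multiplies $A_{\beta+ub,F}$ by an exponential function of $u$ and leaves $pl_F$ unchanged.

**Theorem 3.1.** *Assume (A1) and (A2). Then (1.1) has exactly one bounded solution $A_{\beta,F}$ for each $\beta\in\mathbb R^d$. Suppose also that $\omega>0$, put $\kappa=\pi/\omega$, and let $N(0,t]>0$.*

*(a) The function $\beta\mapsto\log A_{\beta,F}(t)$ extends holomorphically to*
$$
\mathcal T_F=\Big\{\beta\in\mathbb C^d:\ \max_{z\in\mathcal Z}\operatorname{Im}\beta'z-\min_{z\in\mathcal Z}\operatorname{Im}\beta'z<\omega\Big\}.
$$
*On this set, $-\operatorname{Im}\log A_{\beta,F}(t)$ lies between the displayed minimum and maximum.*

*(b) For real $\beta$ and $u$, normalized $b$ and every $k\ge1$,*
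$$
|\partial_u^k\log A_{\beta+ub,F}(t)|\le4\,k!\,\omega^{-k}.
$$

*(c) For real $\beta$ and normalized $b$, there are probability measures $\mu,\nu$ on $[0,1]$ such that, for all real $u$,*
$$
\Big\{\frac{A_{\beta+ub,F}(t)}{A_{\beta,F}(t)}\Big\}^{\kappa}=\int\frac{\mu(ds)}{1-s+se^{\kappa u}},\tag{3.1}
$$
$$
pl_F(\beta+ub)-pl_F(\beta)=u\,E_F(\delta\,b'Z)-\frac{E_F\delta}{\kappa}\int\log(1-s+se^{\kappa u})\,\nu(ds).\tag{3.2}
$$

**Theorem 3.2.** *Assume (A1), and let $\rho>\omega$. There is no constant $C$ such that*
$$
|\partial_u^k\log A_{\beta+ub,F}(t)|\le C\,k!\,\rho^{-k}\tag{3.3}
$$
*holds for all $k\ge1$, all finitely supported $F$ satisfying (A2) with $d=2$, all real $\beta,u$, all normalized $b$ and all failure times $t$. A derivative that does not exist counts as a violation of (3.3).*

*Note on complete Bernstein functions.* A function $f:(0,\infty)\to[0,\infty)$ is a *complete Bernstein function* if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}f\ge0$ on the upper half-plane. Write $\sigma(x)=e^x/(1+e^x)$. For $f\not\equiv0$, each of the following is an equivalent condition ([16], Chapters 6 and 7).

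* **(B1)** $f(r)=c_0+c_1r+\int_{(0,\infty)}r(r+s)^{-1}\lambda(ds)$, where $c_0,c_1\ge0$ and $\lambda$ is a positive measure with $\int(1+s)^{-1}\lambda(ds)<\infty$.
* **(B2)** $f(1)/f(r)=\int(1-s+sr)^{-1}\mu(ds)$ for a probability measure $\mu$ on $[0,1]$.
* **(B3)** $\partial_u\log f(e^u)=\int\sigma'(u-x)\chi(x)\,dx$ for a measurable function $\chi$ with values in $[0,1]$.

*Note on Vitali's theorem.* Consider holomorphic functions on a domain in $\mathbb C^d$ that meets $\mathbb R^d$, with locally uniformly bounded imaginary parts. If they converge at the real points of the domain, they converge locally uniformly on the whole domain.

### 3.1. Proof of Theorem 3.1

*The likelihood equations.* Suppose first that $F$ has finitely many atoms $(U_i,\delta_i,Z_i)$, with masses $m_i$. Let $t_1<\dots<t_L$ be the failure times and $n_l=N\{t_l\}$. Let $I_l=\{i:t_l\le U_i<t_{l+1}\}$, where $t_{L+1}=\infty$. Atoms with $U_i<t_1$ play no part. Write
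$$
v_i=\beta'Z_i,\qquad y_l=\log A(t_l),\qquad \Delta_l=y_l-y_{l-1}.
$$
Up to a constant, the log-likelihood is
$$
\sum_{l\ge2}n_l\log(1-e^{-\Delta_l})+\sum_l\sum_{i\in I_l}m_i\log f_{\delta_i}(y_l+v_i).
$$
Each $I_l$ contains a failure. Hence this function has a negative definite Hessian on $\{y_1<\dots<y_L\}$, and it tends to $-\infty$ at the boundary and at infinity. It therefore has a unique stationary point, determined by
$$
\sum_{i\in I_l}m_i\Phi_{\delta_i}(y_l+v_i)=n_l+B_l-B_{l+1},\qquad B_l=\frac{n_l}{e^{\Delta_l}-1},\tag{3.4}
$$
with $B_1=B_{L+1}=0$. Stationarity with respect to the jumps of $A$ is equation (1.1), so (3.4) and (1.1) are equivalent. Existence and uniqueness for general $F$ follow from Lemmas A.1 and A.2.

*A second fixed point equation.* When $\omega<\pi$, the map $\Psi$ need not preserve a complex domain of the required size. We replace it by a map that does. Define
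$$
\psi(r)=\frac{\kappa r}{r-1}-\frac1{1-r^{-1/\kappa}}.
$$
The poles at $r=1$ cancel. Since $\kappa\ge1$, the function $\psi$ is holomorphic and bounded on $\mathbb C\setminus(-\infty,0]$, with $\psi(0)=0$ and $\psi(\infty)=\kappa-1$. It is real on the positive axis, and $\operatorname{Im}\psi\ge0$ on the upper edge of the negative axis. By the maximum principle, $\operatorname{Im}\psi\ge0$ on the upper half-plane. In particular $\psi$ is nondecreasing on $(0,\infty)$, so it is a complete Bernstein function.

The functions $\tilde\Phi_\delta(r)=\Phi_\delta(\kappa^{-1}\log r)$ are complete Bernstein functions by the definition of $\omega$.

Put
$$
X_l=e^{\kappa y_l},\qquad X_0=0,\qquad V_i=e^{-\kappa v_i},\qquad D_l=\frac{\kappa n_l}{X_l-X_{l-1}},
$$
and $n_{L+1}=D_{L+1}=0$. Substitution in the definition of $\psi$ gives
$$
n_l+B_l=X_lD_l-n_l\psi(X_l/X_{l-1}),\qquad B_{l+1}=X_lD_{l+1}+n_{l+1}\psi(X_l/X_{l+1}).
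$$
Thus (3.4) becomes $D_l-D_{l+1}=Q_l(X)$, where
$$
Q_l(X)=\frac1{X_l}\Big\{\sum_{i\in I_l}m_i\tilde\Phi_{\delta_i}\Big(\frac{X_l}{V_i}\Big)+n_l\psi\Big(\frac{X_l}{X_{l-1}}\Big)+n_{l+1}\psi\Big(\frac{X_l}{X_{l+1}}\Big)\Big\}.
$$
Summing twice, we see that the solution is a fixed point of
$$
\Xi_l(X)=\sum_{j\le l}\frac{\kappa n_j}{\sum_{h\ge j}Q_h(X)},\qquad l=1,\dots,L.
$$
When $\kappa=1$, we have $\psi=0$ and $\Xi$ is the original map $\Psi$.

*Holomorphic extension.* By (B1), every term of $Q_l$ has the form
$$
\frac{f(X_l/V)}{X_l}=\frac{c_0}{X_l}+\frac{c_1}{V}+\int\frac{\lambda(ds)}{X_l+sV},\tag{3.5}
$$
where $V$ is some $V_i$ or a neighbouring coordinate of $X$. The term containing $X_0$ is simply $n_1(\kappa-1)/X_1$.

(Step 1) Let $\beta$ be real. By (3.5), $\Xi$ preserves the coordinatewise order on $(0,\infty)^L$. Since $\tilde\Phi_\delta$ is strictly increasing, $\Xi(cX)<c\,\Xi(X)$ in every coordinate for $c>1$.

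Let $X^*$ be the fixed point found above. If $X^*/c\le X\le cX^*$ with $c>1$, then
$$
X^*/c<\Xi(X^*/c)\le\Xi(X)\le\Xi(cX^*)<cX^* .
$$
So the smallest such $c$ decreases strictly at each iteration. By continuity of $\Xi$, its limit is $1$. Hence the iterates converge to $X^*$ from every positive starting point.

(Step 2) Let $\beta\in\mathcal T_F$. The numbers $V_i$ generate a convex sector $\Gamma$ of angle less than $\pi$, from which we remove the origin. If every $X_l$ lies in $\Gamma$, then (3.5) puts every $Q_l(X)$ in the convex sector $\{1/x:x\in\Gamma\}$. Consequently every $\Xi_l(X)$ lies in $\Gamma$.

Fix an atom $i_0$ and iterate $\Xi$ from $X_1=\dots=X_L=V_{i_0}$. For each iterate define
$$
y_l=-v_{i_0}+\kappa^{-1}\operatorname{Log}(X_l/V_{i_0}),
$$
using the principal logarithm. These functions are holomorphic on $\mathcal T_F$, and $-\operatorname{Im}y_l$ lies between $\min_i\operatorname{Im}v_i$ and $\max_i\operatorname{Im}v_i$. They converge for real $\beta$ by Step 1. Vitali's theorem proves (a) for finitely supported $F$.

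(Step 3) For general $F$, take the finitely supported $F_j$ of Lemma A.2. Then $\mathcal T_F\subset\mathcal T_{F_j}$, and the solutions converge for real $\beta$. A second application of Vitali's theorem proves (a).

*Derivative bounds and the first representation.* Let $H(u)=-\log A_{\beta+ub,F}(t)$. By (a),
$$
0\le\operatorname{Im}H(u)\le\operatorname{Im}u\qquad\text{for }0\le\operatorname{Im}u<\omega .
$$
Let $H_k$ be the Taylor coefficients of $H$ at a real point $u_0$. They are real, so $\operatorname{Im}H(u_0+re^{i\alpha})=\sum_kH_kr^k\sin k\alpha$ for $r<\omega$. It follows that
$$
|H_k|r^k\le\frac1\pi\int_0^{2\pi}r|\sin\alpha|\,d\alpha\le4,
$$
which proves (b). Also, $e^{\kappa H(u)}$ is a complete Bernstein function of $e^{\kappa u}$, so (B2) gives (3.1).

*The profile likelihood.* The solution is continuous in $\beta$. By Lemma A.1, it maximizes the likelihood over a class that does not depend on $\beta$. The envelope theorem gives
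$$
\partial_u\,pl_F(\beta+ub)=E_F(\delta\,b'Z)-g(u),
$$
where
$$
g(u)=E_F\big[b'Z\;\Phi_\delta\big(\log A_{\beta+ub,F}(U)+(\beta+ub)'Z\big)\big].
$$
Identity (A.1) with $t=0$ shows that $0\le g\le E_F\delta$ on the real line.

Let $F$ have finite support and let $0<\operatorname{Im}u<\omega$. Write $v_i=(\beta+ub)'Z_i$ and $\phi_i=\Phi_{\delta_i}(y_l+v_i)$ for $i\in I_l$. By (a), $|\operatorname{Im}(y_l+v_i)|<\omega$ and $|\operatorname{Im}\Delta_l|<\pi$.

The equations (3.4) persist by analytic continuation, and so do the relations $(e^{\Delta_l}-1)B_l=n_l$ for $l\ge2$. Summation by parts gives
$$
\operatorname{Im}u\,\operatorname{Im}g(u)=\sum_l\sum_{i\in I_l}m_i\operatorname{Im}\phi_i\,\operatorname{Im}(y_l+v_i)-\sum_{l\ge2}\operatorname{Im}B_l\,\operatorname{Im}\Delta_l .
$$
The terms of the first sum are nonnegative by the definition of $\omega$. The terms of the second are nonpositive, because $\operatorname{Im}B_l$ has the sign of $-\sin\operatorname{Im}\Delta_l$.

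Hence $g$ is a complete Bernstein function of $e^{\kappa u}$, bounded by $E_F\delta$. After a change of variable, (B1) reads
$$
g(u)=E_F\delta\int_{[0,1]}\frac{se^{\kappa u}}{1-s+se^{\kappa u}}\,\nu(ds).
$$
Here any remaining mass is placed at $s=0$, so that $\nu$ is a probability measure. The formula extends to general $F$ by Lemma A.2 and weak compactness. Integration gives (3.2). $\square$

### 3.2. Proof of Theorem 3.2

Suppose that (3.3) holds for some $\rho>0$. We show that $\rho\le\omega$. The idea is to make the likelihood equations simulate the differential equation $\dot x=c-\Phi_\delta(x)$.

Take $Z=(z,v)\in\{0,1\}\times\mathbb R$, $\beta=(0,1)$ and $b=(1,0)$. Multiplying $F$ by a constant does not change (1.1), so we allow any total mass. Consider the functions
$$
u\mapsto c+\log A_{\beta+ub,F}(t_1),
$$
where $c\in\mathbb R$, $F$ has finite support, and $t_1$ is its first failure time. Let $\mathcal C$ be their closure under pointwise convergence. A single failure with $z=0$ shows that $0\in\mathcal C$.

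By the Arzelà–Ascoli theorem, every $y\in\mathcal C$ satisfies $|y^{(k)}|\le Ck!\rho^{-k}$ on $\mathbb R$ for all $k\ge1$. Hence $y$ extends holomorphically to $|\operatorname{Im}u|<\rho$, and for each $\eta<\rho$,
$$
|y'(u)|\le C_\eta\qquad\text{for }|\operatorname{Im}u|\le\eta,\tag{3.6}
$$
with $C_\eta$ independent of $y$.

*The bound $\rho\le\pi$.* Take one failure with $Z=(0,0)$. Follow it by $j$ censored observations with $Z=(0,0)$ and $j$ with $Z=(1,0)$. Equation (3.4) shows that $A(t_1)\to0$ as $j\to\infty$, and then that $jG'(0)A(t_1)\to1/(1+e^u)$. Thus $-\log(1+e^u)$ belongs to $\mathcal C$. This function is singular at $u=i\pi$.

*Adding an earlier failure time.* Fix $\delta\in\{0,1\}$ and $0<m<1$. For $y\in\mathcal C$, let $\bar y(u)$ be the unique real solution of
$$
e^{\bar y-y(u)}+m\Phi_\delta(\bar y+u)=1.\tag{3.7}
$$
We claim that $\bar y\in\mathcal C$. Since $\bar y(u)$ depends continuously on $y(u)$, we may assume that $y=c+y_1$, where $(y_1,\dots,y_L)$ solves (3.4) for some $F$.

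Delete the atoms of $F$ before $t_1$. For large $M$, multiply the remaining masses by $M$ and subtract $a=c+\log(Mn_1)$ from every $v$. Then add two atoms at a time $t_0<t_1$:

* an atom of mass $m$, with status $\delta$ and $Z=(1,0)$;
* a failure of mass $1-m\delta$, with $Z=(0,-M)$.

Write the new unknowns as $w_0$ at $t_0$ and $w_l+a$ at $t_l$. The equation (3.4) at $t_0$ is
$$
m\Phi_\delta(w_0+u)+(1-m\delta)\Phi_1(w_0-M)=1-B,\qquad B=\frac{Mn_1}{Mn_1e^{c+w_1-w_0}-1}.
$$
After division by $M$, the other equations are the original equations in $w_1,\dots,w_L$, except for an extra term $B/M$ in the first.

Fix $u$ and let $M\to\infty$. The system converges locally in $C^1$ to the original system together with
$$
e^{w_0-w_1-c}+m\Phi_\delta(w_0+u)=1 .
$$
The limit system is block triangular, and its Jacobian at $(\bar y,y_1,\dots,y_L)$ is invertible. The implicit function theorem therefore gives solutions for large $M$ that converge to this point. They are correctly ordered, so by uniqueness they are the solutions of (1.1). This proves the claim.

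*A flow in $\mathcal C$.* Fix $c\in\mathbb R$ and apply (3.7) to $y+mc$. In terms of $x=u+y$ and $\bar x=u+\bar y$, the result is
$$
\bar x=x+mc+\log\{1-m\Phi_\delta(\bar x)\}=x+m\{c-\Phi_\delta(x)\}+O(m^2),
$$
uniformly for $x$ in compact sets. This is an Euler step for
$$
\partial_sx_s(u)=c-\Phi_\delta(x_s(u)),\qquad x_0(u)=u .
$$
The flow exists for all $s\ge0$ because $\Phi_\delta$ is increasing. Start from $y=0$, take $j$ steps with $m=s/j$, and let $j\to\infty$. We obtain $x_s(u)-u\in\mathcal C$ for every $s\ge0$.

*Extension of $\Phi_\delta$.* The flow of an autonomous equation satisfies $\partial_sx_s(u)=\{c-\Phi_\delta(u)\}x_s'(u)$. Hence, for real $u$,
$$
x_s(u)-u=\{c-\Phi_\delta(u)\}\,J_s(u),\qquad J_s(u)=\int_0^sx_r'(u)\,dr.\tag{3.8}
$$
By (3.6) and Vitali's theorem, $x_s$ depends continuously on $s$, locally uniformly on the strip $|\operatorname{Im}u|<\rho$. So $J_s$ is holomorphic there, and $J_s/s\to1$ locally uniformly as $s\downarrow0$.

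On any bounded rectangle that is symmetric about the real axis and has its closure in the strip, we may therefore divide (3.8) by $J_s$ for small $s$. This extends $\Phi_\delta$ holomorphically to the whole strip. Identity (3.8) then holds on the strip for all $s$ and $c$.

*Positivity of the imaginary part.* Suppose that $\Phi_\delta(u^*)$ is real for some nonreal $u^*$ in the strip. Choose $c=\Phi_\delta(u^*)$. Then (3.8) gives $x_s(u^*)=u^*$ for all $s$. By (3.6), the functions $x_s$ are locally bounded on the strip, uniformly in $s$.

In particular, every real trajectory is bounded and so converges to a real zero of $c-\Phi_\delta$. That zero is unique because $\Phi_\delta$ is strictly increasing. By Vitali's theorem, $x_s$ converges to this real constant throughout the strip. This contradicts $x_s(u^*)=u^*$.

Thus $\operatorname{Im}\Phi_\delta$ has no zero in the upper half of the strip. It is positive there, since $\Phi_\delta'>0$ on $\mathbb R$. Hence $\rho\le\theta_\delta$ for $\delta=0,1$, and so $\rho\le\omega$. $\square$

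## 4. Example 1 continued

Here $\Phi_\delta=(1+\delta)\sigma$, so (A1) holds and $\omega=\pi$. The conclusions of Theorem 3.1 hold at every $\beta$ and for every $F$ satisfying (A2).

Two observations already produce a singularity on the boundary of $\mathcal T_F$. Let a subject with $Z=1$ fail at $t_1$, and a subject with $Z=0$ at $t_2>t_1$. Solving (3.4) gives
$$
A_{\beta,F}(t_2)=\tfrac12\big(1+\sqrt{1+8e^{-\beta}}\big),
$$
which has branch points at $\beta=\log8\pm i\pi$.

With $\kappa=1$, formulas (3.1) and (3.2) have the form of the Breslow estimator and the Cox partial log-likelihood for a binary covariate. The next theorem shows that, up to closure, there is no restriction on either measure.

**Theorem 4.1.** *Assume (A1) and $\omega=\pi$. Let $\mu$ be any probability measure on $[0,1]$. There is a sequence of samples without ties, with $Z\in\{0,1\}$, along which*
$$
\frac{A_{u,F}(\tau)}{A_{0,F}(\tau)}\to\int\frac{\mu(ds)}{1-s+se^u}.
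$$
*For any probability measure $\nu$ on $[0,1]$, there is likewise a sequence of such samples along which*
$$
\frac{pl_F(u)-pl_F(0)}{E_F\delta}\to-\int\log(1-s+se^u)\,\nu(ds).
$$
*In both cases all derivatives in $u$ converge.*

**Proof.** Choose rational numbers $s_1,\dots,s_L\in(0,1)$. Choose integers $r_l$ such that $r_ls_l$ and $r_l(1-s_l)$ are decreasing sequences of positive integers. Let $e_1,\dots,e_L$ be arbitrary positive integers.

In the time interval $(l-1,l)$, place $e_l$ failures with $Z=0$, followed by censored observations, all at distinct times. Choose the numbers of censored observations so that $jr_ls_l$ of them with $Z=1$ and $jr_l(1-s_l)$ of them with $Z=0$ are at risk at those failures. Give each observation mass one.

Identity (A.1) with $t=0$ yields $jr_L(1-s_L)\Phi_0(\log A(\tau))\le\sum_le_l$. Hence $A(\tau)\to0$ as $j\to\infty$. At the failures of stage $l$ we then have $R/j\to G'(0)r_l(1-s_l+s_le^u)$, and so
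$$
jG'(0)A_{u,F}(\tau)\to\sum_l\frac{e_l/r_l}{1-s_l+s_le^u}.
$$
The function $g$ is the sum, over all failures, of the fraction of $R$ contributed by subjects with $Z=1$. Therefore
$$
g(u)\to\sum_l\frac{e_ls_le^u}{1-s_l+s_le^u}.
$$
The limiting measures $\mu$ and $\nu$ have atoms at the $s_l$, with weights proportional to $e_l/r_l$ and to $e_l$, respectively. Each of these two families is weakly dense, so a diagonal argument gives both limits. Convergence of derivatives follows from Theorem 3.1 and Vitali's theorem. $\square$

**Corollary 4.2.** *Assume (A1), (A2) and $\omega=\pi$. For normalized $b$, $N(0,t]>0$ and $k\ge2$,*
$$
|\partial_u^k\log A_{\beta+ub,F}(t)|\le\frac12\int_{-\infty}^{\infty}|\sigma^{(k)}(x)|\,dx .
$$
*The constant is best possible for every $k$. It equals $1/4$ for $k=2$ and $1/(3\sqrt3)$ for $k=3$.*

**Proof.** By (3.1) and (B3), the derivative is $-\int\sigma^{(k)}(u-x)\chi(x)\,dx$ with $0\le\chi\le1$. The bound follows because $\int\sigma^{(k)}=0$. Equality holds at $u=0$ when $\chi$ is the indicator of $\{x:\sigma^{(k)}(-x)>0\}$. By (B2) and Theorem 4.1, the corresponding function is a limit of sample solutions. $\square$

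## 5. Examples 2 and 3 continued

A law on $[0,\infty)$ is a *generalized gamma convolution* if it is a weak limit of finite convolutions of gamma laws. Equivalently, its Laplace transform is $e^{-G}$, where $G(0+)=0$ and $xG'(x)$ is a complete Bernstein function ([4], Chapter 3).

**Theorem 5.1.** *Assume (A1). Then $\omega=\pi$ if and only if $e^{-G}$ is the Laplace transform of a frailty $\xi$ such that both its law $P(d\xi)$ and its size-biased law $\xi P(d\xi)/E\xi$ are generalized gamma convolutions.*

**Proof.** By definition, $\omega=\pi$ means that $x\varphi_0(x)$ and $x\varphi_1(x)$ are complete Bernstein functions. The first condition says that $e^{-G}$ is the Laplace transform of a generalized gamma convolution. The size-biased law then has Laplace transform $G'e^{-G}/G'(0)$, whose logarithmic derivative is $-\varphi_1$. So the second condition says the same of the size-biased law. $\square$

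A density $p$ on $(0,\infty)$ is *hyperbolically completely monotone* if, for every $a>0$, $p(av)p(a/v)$ is a completely monotone function of $v+1/v$. Such densities are generalized gamma convolutions ([4], Theorem 5.1.2), and the definition shows that the class is closed under size-biasing.

The gamma, inverse Gaussian and log-normal densities belong to this class. They satisfy (A1), because their moments are finite and a nonconstant complete Bernstein function has a positive derivative. All three frailty models therefore have $\omega=\pi$. A bounded nonconstant frailty is not infinitely divisible, so it has $\omega<\pi$ whenever it satisfies (A1).

In Example 3, the functions $\varphi_\delta$ are positive and increasing, so (A1) holds. For $G(x)=x+x^2/4$,
$$
x\varphi_\delta(x)=x+\frac{x^2}2-\frac{\delta x}{2+x}.
$$
This has positive imaginary part in the open first quadrant, since $\operatorname{Im}\{x/(2+x)\}<\operatorname{Im}x$ there. If $\arg x$ slightly exceeds $\pi/2$, its imaginary part is negative for large $|x|$. Thus $\omega=\pi/2$.

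For $G(x)=2(e^{x/2}-1)$, the argument of $x\varphi_0(x)$ at $x=re^{i\theta}$ is $\theta+(r/2)\sin\theta$. This is unbounded in $r$ for every small $\theta>0$, so $\omega=0$. By Theorem 3.2, no bound of the form (3.3) holds in this model.

## 6. Derivatives of the profile likelihood

Representation (3.2) gives finite-sample inequalities that hold at every $\beta$. Write $p(u)=pl_F(\beta+ub)$, and let $\mathcal I=-p''(0)$ be the observed information in direction $b$.

**Theorem 6.1.** *Assume (A1), (A2) and $\omega=\pi$, and let $b$ be normalized. For all $k\ge3$ and $h>0$,*
$$
|p^{(k)}(0)|\le\gamma_k\,\mathcal I,\qquad \gamma_k=\sup_x\frac{|\sigma^{(k-1)}(x)|}{\sigma'(x)},\tag{6.1}
$$
$$
(e^{-h}+h-1)\,\mathcal I\le p(0)+hp'(0)-p(h)\le(e^h-h-1)\,\mathcal I,\tag{6.2}
$$
$$
8\log\cosh(h/2)\;\mathcal I\le2p(0)-p(h)-p(-h)\le4\sinh^2(h/2)\;\mathcal I.\tag{6.3}
$$
*Here $\gamma_3=\gamma_4=1$. None of the constants can be improved, even for samples without ties and with a binary covariate.*

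**Proof.** By (3.2), it suffices to prove the inequalities for $p(u)=-\log(1-s+se^u)$ with $0<s<1$. For this function, $\mathcal I=s(1-s)$ and $p'(u)=-\sigma(u+\log\{s/(1-s)\})$. This gives (6.1).

Since $|p'''|\le-p''$ everywhere, we have $e^{-u}\mathcal I\le-p''(u)\le e^u\mathcal I$ for $u\ge0$. Integrating twice gives (6.2). Its two constants are approached as $s\to1$ and as $s\to0$.

Finally,
$$
2p(0)-p(h)-p(-h)=\log\{1+4\mathcal I\sinh^2(h/2)\}.
$$
The ratio of this expression to $\mathcal I$ is decreasing in $\mathcal I\in(0,1/4]$, which gives (6.3) and shows that its constants are sharp for this family. Theorem 4.1, with $\nu$ a point mass, transfers the sharpness of all three inequalities to samples. $\square$

Inequality (6.2) is known for logistic regression (Bach [1]), and there is an analogous bound for the Cox partial likelihood (Huang et al. [9]). In both cases the likelihood is explicit.

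Inequality (6.3) concerns the second-difference estimator of information used in [13, 14]. For a step $h$, its relative error against the exact observed information lies between $-h^2/24+O(h^4)$ and $h^2/12+O(h^4)$. These limits do not depend on the sample, its size or the censoring pattern.

## 7. Discussion

Under (A1) and (A2), differentiability in $\beta$ needs no contraction condition when $\omega>0$, and the uniform growth of the derivatives is determined exactly by $\omega$. The proportional odds model attains the largest possible width.

We have not studied Hadamard differentiability in $F$, which is also treated in [8]. Theorem 3.2 concerns the implicit function, and its construction uses tied observations and an offset whose range is not bounded uniformly over the examples. When $\omega<\pi$, we do not know whether the profile likelihood alone admits uniform bounds in a wider strip.

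## Appendix: Existence, uniqueness and approximation

Assume (A1) and (A2), and abbreviate $\Phi_\delta(\log A(U)+\beta'Z)$ to $\Phi$. For a bounded solution $A$, the function $R$ lies between two positive constants on $[0,\tau]$. Integrating $R\,dA=dN$ over $[t,\tau]$ and using Fubini's theorem gives
$$
A(t-)R(t)=E_F[1_{\{U\ge t\}}(\Phi-\delta)],\qquad 0\le t\le\tau,\tag{A.1}
$$
where $A(0-)=0$.

The first lemma is a concavity argument. For the proportional odds model, compare Hunter and Lange [10].

**Lemma A.1.** *A bounded solution $A$ of (1.1) maximizes $\ell_F(\beta,\cdot)$ over all $\tilde A\ll N$ with $d\tilde A/dN$ bounded away from zero and infinity. There is at most one bounded solution.*

**Proof.** The function $G(e^x)-\delta\log G'(e^x)$ is strictly convex, with derivative $\Phi_\delta$. Hence
$$
\ell_F(\beta,\tilde A)-\ell_F(\beta,A)\le\int\log\frac{d\tilde A}{dA}\,dN-E_F\Big[\Phi\log\frac{\tilde A(U)}{A(U)}\Big],
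$$
where points with $A(U)=0$ contribute nothing. The inequality is strict unless $\tilde A(U)=A(U)$ almost surely. By Jensen's inequality,
$$
\log\frac{\tilde A(U)}{A(U)}\ge\frac1{A(U)}\int_{(0,U]}\log\frac{d\tilde A}{dA}\,dA .
$$
So the last expectation is at least $\int\log(d\tilde A/dA)\,R\,dA=\int\log(d\tilde A/dA)\,dN$, and $A$ is a maximizer.

Two solutions therefore agree at $U$ almost surely. They then have the same $R$, and so they coincide. $\square$

**Lemma A.2.** *Equation (1.1) has a bounded solution for every $\beta\in\mathbb R^d$. There are finitely supported $F_j$, with covariate values in $\mathcal Z$, such that $E_{F_j}\delta\to E_F\delta$ and, for all $\beta$ and $t$,*
$$
A_{\beta,F_j}(t)\to A_{\beta,F}(t),\qquad E_{F_j}(Z\Phi)\to E_F(Z\Phi).
$$
*In the last limit, $\Phi$ is evaluated at the corresponding solution.*

**Proof.** We first bound any solution. Since $\Phi_1(\infty)>1$, there are $a,c>0$ such that $\Phi-\delta\ge c$ whenever $A(U)\ge a$. They depend only on $G$ and a bound on $|\beta'Z|$. Put $c'=cF(U=\tau)$.

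From the first time at which $A\ge a$, identity (A.1) gives $A(t-)R(t)\ge c'$. Hence $dA(t)\le A(t-)N(dt)/c'$ from that time on. Gronwall's inequality yields $A(\tau)\le ae^{1/c'}$.

Let $F_j$ be the empirical distributions of an independent sequence drawn from $F$. Their solutions $A_j$ exist by Section 3.1. Almost surely $F_j(U=\tau)\to F(U=\tau)$. So, for large $j$, the $A_j$ are uniformly bounded and the functions $R_j$ lie between fixed positive constants.

Uniformly bounded monotone functions have finite $L_1$ bracketing numbers ([17], Theorem 2.7.5). By Lipschitz dependence, the same is true of the classes
$$
1_{\{U\ge t\}}e^{\beta'Z}\varphi_\delta(e^{\beta'Z}q(U)),\qquad \delta1_{\{U\le t\}}q(U),\qquad Z\,\Phi_\delta(\log q(U)+\beta'Z).
$$
Here $t$ varies, $\beta$ ranges over a compact set, and $q$ ranges over nonnegative monotone functions with a common bound. These classes are therefore Glivenko–Cantelli.

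Apply this with $q=A_j$ and $q=1/R_j$. Almost surely, for every $\beta$, we obtain $A_j-\Psi_{\beta,F}(A_j)\to0$ uniformly on $[0,\tau]$.

By Helly's theorem, every subsequence of $A_j$ has a further subsequence that converges at every point. Dominated convergence shows that the limit solves (1.1). By Lemma A.1, the whole sequence converges to this solution. The limit of $E_{F_j}(Z\Phi)$ follows from the third class and dominated convergence. $\square$
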